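\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\ent}{Ent}

\title{The Sample Complexity of Likelihood-Free Rejection Sampling\\ with Applications to Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

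\begin{document}
\maketitle

\begin{abstract}
Rejection sampling converts draws from a source $\mu$ into draws from a target $\nu$, provided that $d\nu/d\mu$ can be evaluated. We study the problem when both laws are seen only through samples and $\log d\nu/d\mu$ is an unknown affine function of $d$ known features. Learning the ratio to accuracy $\eps$ then requires $\Omega(d/\eps^2)$ samples. We show that selection can be exponentially cheaper in $\eps$. For nondegenerate features, after $d\cdot\mathrm{polylog}(dk/\eps)$ samples, a linear-time sampler trades each of $k$ further target samples for a source sample, and the selected points are \emph{jointly} within total variation $\eps$ of $\nu^{\otimes k}$. Up to constants, it inspects as many source samples per output as rejection sampling with a known ratio. Without nondegeneracy, the number of target samples needed for one draw is $\widetilde\Theta(d/\eps)$, or $\widetilde\Theta(B^2/\eps^2)$ under a norm bound $B$. Both are quadratically better in $\eps$ than learning. As applications, we obtain a black-box reduction from learning under an unknown covariate shift to learning with no shift, and an estimator for logistic regression whose whole law is Gaussian, up to negligible error, from $\widetilde O(d)$ samples.
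\end{abstract}

\section{Introduction}

A learner holds many samples from a source $\mu$ and wants to keep some that look as though they came from a target $\nu$. The classical tool is rejection sampling \citep{vn}, and \citet{bp} determined its cost. If $D_f(\nu\|\mu)\le D$, then about $(f')^{-1}(D/\eps)$ source samples are necessary and sufficient to select one point within total variation $\eps$ of $\nu$.

Their rule evaluates the likelihood ratio $w=d\nu/d\mu$. In many uses of selection, such as filtering a generative model, choosing training data, or correcting a covariate shift, nobody knows $w$. One has samples from $\nu$ instead. The usual remedy is to fit a classifier between the two samples, often a logistic regression on fixed features, and to reject according to the fitted ratio \citep{azadi,xie}. The resulting guarantee inherits the estimation error, which is of order $\sqrt{d/m}$ for $d$ features and $m$ target samples. This leads to the question we study:
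\begin{quote}
\emph{How many samples from the target are needed to replace the likelihood ratio? Must a sampler that is accurate to $\eps$ learn the ratio to accuracy $\eps$?}
\end{quote}
We answer the first question up to logarithmic factors for log-linear ratios, and the answer to the second is no. The table gives the number of target samples needed for one $\eps$-accurate draw.
\begin{center}
\begin{tabular}{lcc}
\hline
Model for $\log w$ & Learning $w$ in $L^1(\mu)$ & Selection (this work)\\
\hline
$d$ nondegenerate features & $\Omega(d/\eps^2)$ & $\widetilde\Theta(d)$\\
$d$ arbitrary features & $\Omega(d/\eps^2)$ & $\widetilde\Theta(d/\eps)$\\
norm at most $B$, any dimension & $\Omega(B^2/\eps^4)$ & $\widetilde\Theta(B^2/\eps^2)$\\
\hline
\end{tabular}
\end{center}
Our sampler keeps a deliberately noisy estimate of the parameter and changes it each time a sample is accepted. The change is chosen so that, if the noise is Gaussian, then it stays Gaussian and the outputs are \emph{exactly} independent draws from $\nu$. This identity takes a few lines. Most of the work goes into showing that the noise becomes Gaussian after only $\widetilde O(d)$ samples, although the data may be discrete and their law is unknown.

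Related work, including the sources of several ideas used here, is discussed in Appendix~\ref{app:related}. Our contributions are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} selects $k$ source points whose joint law is $\eps$-close to $\nu^{\otimes k}$. It uses $k+\widetilde O(d)$ target samples and, up to constants, the known-ratio budget of source samples for each output.
\item Theorems~\ref{thm:norm} and~\ref{thm:arbitrary} give the other two upper bounds in the table. The first also covers misspecified models. The second assumes nothing about the features, the source, or the size of the parameter.
\item Theorem~\ref{thm:lower} gives matching lower bounds, which hold even if $\mu$ is known. Proposition~\ref{prop:nonlinear} shows that the linear structure matters: for a general class of ratios, selection is as hard as learning.
\item Section~\ref{sec:shift} transfers any guarantee for i.i.d.\ target data to an unknown log-linear covariate shift, and gives finite-sample Gaussian inference for the shift itself.
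\end{itemize}

\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm, $P_Z$ for the law of $Z$, and $\sigma(t)=1/(1+e^{-t})$. Logarithms are natural unless marked, and $c,C$ are positive absolute constants. Tildes hide factors polylogarithmic in all parameters, including $1/\eps$ and the number of source samples.

\section{Problem Setup and Notation}

Let $\mu$ and $\nu\ll\mu$ be probability measures on a standard Borel space $\cX$, and let $w=d\nu/d\mu$.

\begin{definition}
Fix a known feature map $\phi:\cX\to\rr^d$. For $\theta\in\rr^d$ with $\ee_\mu e^{\ip{\theta}{\phi}}<\infty$, let $\nu_\theta$ be the probability measure proportional to $e^{\ip{\theta}{\phi(x)}}\mu(dx)$. The pair $(\mu,\nu)$ is \emph{log-linear} if $\nu=\nu_\theta$ for some $\theta$.
\end{definition}

Both $\theta$ and $\mu$ are unknown, and $\mu$ need not belong to any parametric family.

\begin{example}[Logistic regression]\label{ex:logistic}
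If a binary label follows a logistic model with slope $\theta$, then by Bayes' rule the laws of the covariates in the two classes form a log-linear pair with parameter $\theta$.
\end{example}

Our strongest result needs the features to vary in every direction where the two laws overlap.

\begin{definition}\label{def:regular}
Let $\kappa(dx,dy)=\min\{w(x),w(y)\}\,\mu(dx)\mu(dy)$, a measure of mass at most one, and write $\Delta=\phi(x)-\phi(y)$. For $r,b\ge1$ and $0<\beta\le1$, a log-linear pair is \emph{$(r,b,\beta)$-regular} if $|\Delta|\le r$ everywhere, $|\theta|\le b$, and for every unit vector $v$,
\[
\int|\ip{v}{\Delta}|\,d\kappa\ge\beta,\qquad \int\ip{v}{\Delta}^2\,d\kappa\le1 .
\]
\end{definition}

By \emph{nondegenerate} we mean regular with $r=O(\sqrt d)$ and with $b,\beta$ constant.

\begin{example}[Subgaussian features]\label{ex:subg}
Suppose that under $\mu$ the features are $O(1)$-subgaussian, with covariance $\succeq cI$ and diameter $O(\sqrt d)$, and that $|\theta|=O(1)$. H\"older's inequality gives $\ee_{\mu\otimes\mu}|\ip v\Delta|=\Omega(1)$, and subgaussianity gives $\ee_\mu|\log w|=O(1)$. By the Markov and Cauchy--Schwarz inequalities, at least half of the first expectation comes from pairs on which $\min\{w(x),w(y)\}$ exceeds a constant. Also, $\min\{w(x),w(y)\}\le\sqrt{w(x)w(y)}$ gives $\int\ip v\Delta^2d\kappa\le(\ee_{\mu\otimes\mu}\ip v\Delta^4)^{1/2}$. So the pair is nondegenerate after rescaling $\phi$ by a constant.
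\end{example}

A \emph{selection rule} sees independent samples from $\nu$ and $\mu$ and returns one or more of the source samples. It may be randomized and may depend on $\phi$ and on the bounds in the theorem at hand, but not otherwise on $\mu$ or $\theta$. In the upper bounds we arrange the data in rows. Row $t$ consists of $Y_t\sim\nu$ and $X_{t,1},\dots,X_{t,n}\sim\mu$, and the rule selects one source point $X_t^*$ from it. Returning $Y_t$ is not allowed, because in applications only the source points carry labels.

As in \citet{bp}, the row length is governed by the tail $\nu(w>M)$. Their Lemma 27 states that, for convex $f\ge0$ with $f(1)=f'(1)=0$ and $M\ge2$,
\begin{equation}\label{eq:bp}
\nu(w>M)\le \frac{2D_f(\nu\|\mu)}{f'(M/2)},\qquad\text{where } D_f(\nu\|\mu)=\ee_\mu f(w).
\end{equation}

The learning bounds in the table are standard consequences of Assouad's lemma \citep{pw}. For $d/\eps^2$, perturb each coordinate of the uniform law on $\{\pm1\}^d$ by order $\eps/\sqrt d$. For $B^2/\eps^4$, take indicator features on order $B^2/\eps^2$ equally likely points and perturb their masses by factors $1\pm\Theta(\eps)$.

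\section{Sample Complexity of Likelihood-Free Rejection Sampling}\label{sec:main}

We first describe the sampler, then state the upper bounds, and finish with the lower bounds. Full proofs are in Appendix~\ref{app:proofs}.

The sampler has a step size $\eta>0$, a vector $\that\in\rr^d$, and a held point $V\in\cX$. An \emph{exchange step} takes a fresh $X\sim\mu$ and sets $\Delta=\phi(X)-\phi(V)$. Then,
\begin{equation}\label{eq:step}
\text{with probability }\ \sigma\Big(\ip{\that}{\Delta}-\frac\eta2|\Delta|^2\Big),\qquad (\that,V)\leftarrow(\that-\eta\Delta,\;X).
\end{equation}
Otherwise nothing changes. To process row $t$, we set $V=Y_t$ and make one exchange step with each of $X_{t,1},\dots,X_{t,n}$. Call the final held point $V_t$. If some proposal was accepted we select $X_t^*=V_t$, and otherwise we select $X_{t,1}$. The vector $\that$ is carried to the next row.

\begin{lemma}\label{lem:invariance}
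For every $\theta$, an exchange step preserves the law $\cN(\theta,\eta I)\otimes\nu_\theta$ of $(\that,V)$. Consequently, if $\nu=\nu_\theta$ and initially $\that\sim\cN(\theta,\eta I)$, then after $k$ rows $(\that,V_1,\dots,V_k)\sim\cN(\theta,\eta I)\otimes\nu^{\otimes k}$.
\end{lemma}
\begin{proof}
The map $\iota(\that,v,x)=(\that-\eta\Delta,x,v)$, with $\Delta=\phi(x)-\phi(v)$, is an involution that preserves $\mathrm{Leb}\otimes\mu\otimes\mu$. With respect to this measure, $\cN(\theta,\eta I)\otimes\nu_\theta\otimes\mu$ has density $p\propto\exp\big(\ip\theta{\phi(v)}-|\that-\theta|^2/2\eta\big)$. Thus
\[
\log\frac{p\circ\iota}{p}=\ip\theta\Delta+\ip{\that-\theta}{\Delta}-\frac\eta2|\Delta|^2=\ip\that\Delta-\frac\eta2|\Delta|^2 .
\]
The unknown $\theta$ cancels. The step applies $\iota$ with probability $(p\circ\iota)/(p+p\circ\iota)$, so it is reversible with respect to $p$. For the second claim, note that each step acts only on $\that$, one held point, and a fresh source sample.
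\end{proof}

So a single draw from $\cN(\theta,\eta I)$ can replace the likelihood ratio for any number of rows, even though it is not an accurate estimate of $\theta$. This gives our main result.

\begin{theorem}[Upper Bound, Regular Case]\label{thm:main}
Let $(\mu,\nu)$ be $(r,b,\beta)$-regular, let $k\ge1$ and $0<\eps<1$, and let $M\ge1$ satisfy $\nu(w>M)\le\eps/4k$. There is a selection rule that uses
\[
O\Big(\frac{r^2b^2}{\beta^2}\log^4\frac{2krb}{\beta\eps}\Big)
\]
samples from each of $\mu$ and $\nu$, followed by $k$ rows with $n=\lceil22M\log(4k/\eps)\rceil$, such that
\[
\tv\big(P_{X_1^*,\dots,X_k^*},\,\nu^{\otimes k}\big)\le\eps .
\]
It makes one evaluation of $\phi$ and $O(d)$ arithmetic operations per sample.
\end{theorem}

\begin{example}[$f$-divergence]
If $D_f(\nu\|\mu)\le D$, then by \eqref{eq:bp} we may take $M=2\max\{1,(f')^{-1}(8kD/\eps)\}$. Up to constants, the resulting $n$ is the budget in Theorem 3 of \citet{bp} for one draw of accuracy $\eps/k$ with $w$ known. If $w$ is bounded by a constant and the pair is nondegenerate, then $k+\widetilde O(d)$ target samples and $\widetilde O(k+d)$ source samples suffice.
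\end{example}

To prove Theorem~\ref{thm:main} we must produce the Gaussian draw. The same exchange step does this. Given $\eta$ and integers $J,L$, let $\eta_j=\eta(J+j)/2J$. The \emph{warm-up} starts from $\that\sim\cN(0,\eta_0I)$ and runs stages $j=0,\dots,J-1$. In stage $j$ it does the following.
\begin{enumerate}
\item Draw $s$ uniformly from $\{0,\dots,L-1\}$. Make $s$ exchange steps with step size $\eta_j$, each with a fresh pair $(V,X)\sim\nu\otimes\mu$.
\item Add independent $\cN(0,(\eta_{j+1}-\eta_j)I)$ noise to $\that$.
\end{enumerate}

\begin{theorem}\label{thm:gauss}
Let $(\mu,\nu)$ be $(r,b,\beta)$-regular, let $J\ge1$ and $\eta\le1/(2r^2J^2)$, and put $L=\lceil C_0Jb^2/(\beta^2\eta)\rceil$ with $C_0=25000$. The warm-up uses at most $C_0J^2b^2/(\beta^2\eta)$ pairs, and its output satisfies
\[
\tv\big(P_{\that},\,\cN(\theta,\eta I)\big)\le\frac{4b}{\beta\sqrt\eta}\,2^{-J/2}.
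\]
\end{theorem}

The difficulty is that the exchange steps alone need not mix. With binary features, for instance, $\that$ never leaves a coset of a lattice. We show instead that if a step dissipates little entropy, then the density of $\that$ relative to the Gaussian is nearly periodic along the jumps. A small amount of added noise makes such a density nearly constant (Lemma~\ref{lem:lsi}). Each stage therefore halves the relative entropy, up to an exponentially small error. The noise added over all stages only doubles the variance.

Without regularity we can skip the warm-up. The total error of all the outputs is then bounded by the error of the initial vector, however many outputs there are.

\begin{theorem}[Upper Bound, Any Dimension]\label{thm:norm}
Let $\nu\ll\mu$ be arbitrary and suppose $|\phi(x)-\phi(y)|\le r$ for all $x,y$. Process $m$ rows with $\eta=r^{-2}$, starting from $\that\sim\cN(0,\eta I)$. For every $\theta$, with $B=r|\theta|$,
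\[
\kl\big(P_{V_1,\dots,V_m}\,\|\,\nu_\theta^{\otimes m}\big)\le \frac{B^2}2+m\kl(\nu\|\nu_\theta).
\]
Moreover, the point $X^*$ selected from a uniformly random row satisfies, for every $M\ge1$,
\[
\tv(P_{X^*},\nu)\le\frac{B}{2\sqrt m}+\sqrt{2\kl(\nu\|\nu_\theta)}+\nu(w>M)+\frac{3M}n .
\]
\end{theorem}

A different rule needs no bound on $\phi$ or $\theta$ at all.

\begin{theorem}[Upper Bound, Arbitrary Features]\label{thm:arbitrary}
For every $\phi:\cX\to\rr^d$ there is a selection rule on $m$ rows with the following property. For every log-linear pair, the selected points can be coupled with $(V_1,\dots,V_m)\sim\nu^{\otimes m}$ so that, for every $M\ge1$,
\[
\frac1m\sum_{t=1}^m\pp(X_t^*\ne V_t)\le\frac{Cd\log(2mn)}m+2\nu(w>M)+\frac{2M}n .
\]
The same bound therefore holds for $\tv(P_{X^*},\nu)$ when $X^*$ comes from a uniformly random row.
\end{theorem}

This rule shuffles each row and chooses again which point plays the role of the target, keeping a summary of the original choice fixed. The key step is that $O(d\log(2mn))$ bits always suffice for a nearly sufficient summary (Lemma~\ref{lem:sufficient}).

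We turn to lower bounds. Here a rule sees $m\ge1$ target samples and $N$ source samples, may know $\mu$, and returns one source sample $X^*$. Its \emph{error} is $\tv(P_{X^*},\nu)$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
In each case below there are $\phi$ and $\mu$ such that every rule has the stated error on some log-linear pair with $\chi^2(\nu\|\mu)\le2$.
\begin{enumerate}
\item[(a)] If $d\ge200\,m\log(2N)$, the error is at least $1/12$ on a $(\sqrt d,3,c)$-regular pair.
\item[(b)] For any $B>0$, the error is at least $c\min\{1,B/\sqrt{m\log(2N)}\}$ on a pair with $r|\theta|\le B$, where $r$ is the diameter of the features.
\item[(c)] Let $\ell=\log(36mN)$. If $d\ge5600\,\ell^2$, the error is at least $c\min\{1,d/(m\ell)\}$ on a pair with $d+1$ features.
\end{enumerate}
\end{theorem}

Thus extra source samples help only logarithmically, and the three entries in the table are tight up to logarithms (the second once $d$ exceeds a squared logarithm). Part (c) also shows that Theorem~\ref{thm:main} fails without some regularity. Finally, the advantage over learning disappears for general classes.

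\begin{proposition}\label{prop:nonlinear}
If $32mN\le2^{d/2}$, there are a source $\mu$ and a class of fewer than $2^d$ ratios with values in $[1/2,3/2]$ on which every rule has worst-case error at least $\frac18\min\{1,\sqrt{d/m}\}$.
\end{proposition}

\section{Covariate Shift}\label{sec:shift}

Suppose each covariate $x$ has a label drawn from an unknown kernel $K(\cdot|x)$, the same in both populations. The learner has labeled samples from $\mu$ and unlabeled samples from $\nu$. Importance weighting requires the ratio, and also a new analysis for each downstream procedure. Selection requires neither.

\begin{corollary}\label{cor:shift}
Under the assumptions of Theorem~\ref{thm:main}, let $\mathcal A$ be any procedure that takes $k$ labeled samples. The output of $\mathcal A$ on the selected source points and their labels is within total variation $\eps$ of its output on $k$ independent labeled samples from the target. Only $k$ labels are read.
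\end{corollary}

Every risk bound, test, and confidence set for i.i.d.\ data thus remains valid, with an additional failure probability $\eps$. For example, split conformal prediction at level $1-\alpha$ covers a new target point with probability at least $1-\alpha-\eps$. For a nondegenerate pair with bounded ratio, the sample cost is polylogarithmic in $1/\eps$. By comparison, the general guarantee for conformal prediction with estimated weights loses a term proportional to their $L^1$ error \citep{lei}.

The warm-up also gives inference for the shift itself.

\begin{corollary}\label{cor:pivot}
Let $(\mu,\nu)$ be $(r,b,\beta)$-regular, let $0<\delta<1$, and put $J=\lceil\log_2(m/\delta^2)\rceil$. If $m\ge2C_0r^2b^2J^4/\beta^2$, then from $m$ samples of each law one can compute, in $O(md)$ operations, an estimator with
\[
\tv\big(P_{\that},\,\cN(\theta,\eta I)\big)\le\delta,\qquad \eta=\frac{C_0J^2b^2}{\beta^2m}.
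\]
\end{corollary}

By Example~\ref{ex:logistic}, case-control logistic regression with an unknown nondegenerate design reduces to the Gaussian location model as soon as $m$ exceeds $d$ by a polylogarithmic factor. The variance is known and is within $O(J^2)$ of the parametric order $1/m$. Classical normal approximations for maximum likelihood in exponential families assume $d^2=o(m)$ \citep{portnoy}.

Three questions remain open. We do not know the sharp logarithmic factors. We have not optimized the number of source samples in Theorems~\ref{thm:norm} and~\ref{thm:arbitrary}. Finally, the rule in Theorem~\ref{thm:arbitrary} is not computationally efficient, and we do not know whether its rate is attainable in polynomial time at the same generality.

\begin{thebibliography}{99}\small
\bibitem[Axelrod et al.(2024)]{axelrod} B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. \emph{Annals of Statistics}, 2024.
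\bibitem[Azadi et al.(2019)]{azadi} S. Azadi, C. Olsson, T. Darrell, I. Goodfellow, and A. Odena. Discriminator rejection sampling. \emph{ICLR}, 2019.
\bibitem[Barber and Janson(2022)]{bj} R. F. Barber and L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Annals of Statistics}, 2022.
\bibitem[Barker(1965)]{barker} A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \emph{Australian Journal of Physics}, 1965.
\bibitem[Block and Polyanskiy(2023)]{bp} A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. \emph{COLT}, 2023. arXiv:2302.04658.
\bibitem[Block and Shetty(2026)]{bs} A. Block and A. Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.
\bibitem[Bolsinova et al.(2022)]{urnings} M. Bolsinova, G. Maris, A. Hofman, H. van der Maas, and M. Brinkhuis. Urnings: a new method for tracking dynamically changing parameters in paired comparison systems. \emph{Journal of the Royal Statistical Society C}, 2022.
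\bibitem[Ceperley and Dewing(1999)]{cd} D. Ceperley and M. Dewing. The penalty method for random walks with uncertain energies. \emph{Journal of Chemical Physics}, 1999.
\bibitem[Creutz(1983)]{creutz} M. Creutz. Microcanonical Monte Carlo simulation. \emph{Physical Review Letters}, 1983.
\bibitem[Flamich and Wells(2024)]{fw} G. Flamich and L. Wells. Some notes on the sample complexity of approximate channel simulation. arXiv:2405.04363, 2024.
\bibitem[Gerber and Polyanskiy(2024)]{gp} P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. \emph{IEEE Transactions on Information Theory}, 2024.
\bibitem[Gibbs et al.(2025)]{gibbs} I. Gibbs, J. Cherian, and E. Cand\`es. Conformal prediction with conditional guarantees. \emph{Journal of the Royal Statistical Society B}, 2025.
\bibitem[Gross(1975)]{gross} L. Gross. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 1975.
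\bibitem[Lei and Cand\`es(2021)]{lei} L. Lei and E. Cand\`es. Conformal inference of counterfactuals and individual treatment effects. \emph{Journal of the Royal Statistical Society B}, 2021.
\bibitem[Liu et al.(2022)]{lss} Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. \emph{ITCS}, 2022.
\bibitem[Mossel et al.(2022)]{mnsz} E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.
\bibitem[Polyanskiy and Wu(2025)]{pw} Y. Polyanskiy and Y. Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.
\bibitem[Portnoy(1988)]{portnoy} S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Annals of Statistics}, 1988.
\bibitem[Qin(1998)]{qin} J. Qin. Inferences for case-control and semiparametric two-sample density ratio models. \emph{Biometrika}, 1998.
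\bibitem[Robins et al.(2008)]{robins} J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2008.
\bibitem[Shin et al.(2026)]{shin} S. Shin, J. Pang, and K.-S. Jun. Uniform Race: parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.
\bibitem[Sur and Cand\`es(2019)]{sur} P. Sur and E. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{PNAS}, 2019.
\bibitem[Tibshirani et al.(2019)]{tib} R. Tibshirani, R. F. Barber, E. Cand\`es, and A. Ramdas. Conformal prediction under covariate shift. \emph{NeurIPS}, 2019.
\bibitem[von Neumann(1951)]{vn} J. von Neumann. Various techniques used in connection with random digits. \emph{NBS Applied Mathematics Series}, 1951.
\bibitem[Xie et al.(2023)]{xie} S. M. Xie, S. Santurkar, T. Ma, and P. Liang. Data selection for language models via importance resampling. \emph{NeurIPS}, 2023.
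\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Rejection Sampling} The selection problem and the bound \eqref{eq:bp} are due to \citet{bp}. Later work improves the constants and removes the need for a normalizing constant or a tuned threshold \citep{fw,bs,shin}. These samplers still evaluate the ratio up to scale. Samplers built on a fitted ratio appear in \citet{azadi} and \citet{xie}. That a task can be easier than learning the underlying law is also the theme of likelihood-free testing \citep{gp} and sample amplification \citep{axelrod}. Neither problem asks for outputs chosen from a second sample.

\paragraph{Markov Chains with Auxiliary Variables} The step \eqref{eq:step} combines known ideas. The acceptance rule is that of \citet{barker}. The vector $\that$ absorbs a conserved quantity, like the demon of \citet{creutz}. The term $\eta|\Delta|^2/2$ is the penalty of \citet{cd}, who assume that Gaussian estimates of log-ratios are supplied. \citet{urnings} use a reversible update to obtain ratings with a known invariant law in paired comparisons, and \citet{lss} construct a discrete walk that preserves a Gaussian. To our knowledge, the use of such a step for selection, the convergence bound in Theorem~\ref{thm:gauss}, and the resulting sample complexities are new. Theorem~\ref{thm:arbitrary} resamples given an approximately sufficient statistic, an idea found in \citet{bj}. Its plant-and-resample analysis is modeled on \citet{mnsz}.

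\paragraph{Covariate Shift} The log-linear model is the classical density ratio model \citep{qin}. Higher-order influence functions reduce the bias caused by estimated weights for individual functionals \citep{robins}. Conformal prediction is valid for known weights \citep{tib} and for weights, as opposed to log-weights, in a known linear space \citep{gibbs}. Corollary~\ref{cor:shift} differs in that it reproduces the law of an entire sample. \citet{sur} describe logistic regression with $d$ proportional to $m$ for Gaussian designs.

\section{Proofs from Section \ref{sec:main}}\label{app:proofs}

We use data processing, Pinsker's inequality, and the Donsker--Varadhan inequality $\ee_PF\le\kl(P\|Q)+\log\ee_Qe^F$ \citep{pw}.

\subsection{Upper Bounds}

We first show that a row rarely ends with its target point still held.

\begin{lemma}\label{lem:accept}
Let $|\Delta|\le r$ everywhere and $\eta r^2\le1$. Let $F$ be the event that a row has no acceptance.
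\begin{enumerate}
\item[(i)] For any value of $\that$ at the start of the row, $\pp(F)\le\nu(w>M)+3M/n$.
\item[(ii)] If $\nu=\nu_\theta$, $\nu(w>M)\le1/2$, and the row starts with $\that\sim\cN(\theta,\eta I)$, then
\[
\pp(F)\le\nu(w>M)+2e^{-1/(8\eta r^2)}+e^{-n/(22M)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Nothing changes before the first acceptance. Hence $\pp(F)=\ee(1-a)^n$, where $a=a(\that,Y)$ is the probability of accepting one fresh proposal.

(i) Let $p(y)=\mu\{x:\ip\that{\phi(x)}\ge\ip\that{\phi(y)}\}$. Then $a\ge\sigma(-1/2)p(Y)\ge p(Y)/3$, and $\mu(p\le t)\le t$ for all $t\in[0,1]$. Therefore
\[
\pp(F)\le\nu(w>M)+M\int_0^1(1-t/3)^n\,dt\le\nu(w>M)+3M/n .
\]

(ii) Write $\that=\theta+\sqrt\eta\,G$, and call $x$ bad if $\sqrt\eta\ip G{\phi(x)-\phi(Y)}<-1/2$. Each $x$ is bad with probability at most $e^{-1/(8\eta r^2)}$. By Markov's inequality, except with twice this probability, the bad points carry at most half of $\nu(\cdot\,|\,w\le M)$. Suppose this holds and $w(Y)\le M$. Since $\sigma(t)\ge\frac12\min\{1,e^t\}$, a point $x$ that is not bad and has $w(x)\le M$ is accepted with probability at least $w(x)/(2eM)$. Such points have $\nu$-mass at least $1/4$, so $a\ge1/(8eM)\ge1/(22M)$.
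\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
For fixed $\mu$, the sampler is a Markov kernel from $(\that,Y_1,\dots,Y_m)$ to $(V_1,\dots,V_m)$. By Lemma~\ref{lem:invariance} it maps $\cN(\theta,\eta I)\otimes\nu_\theta^{\otimes m}$ to $\nu_\theta^{\otimes m}$. The actual input has divergence $|\theta|^2/2\eta+m\kl(\nu\|\nu_\theta)$ from this input, so data processing gives the first claim.

Let $\bar P=\frac1m\sum_tP_{V_t}$. Divergence from a product measure is at least the sum of the marginal divergences. By convexity, $\kl(\bar P\|\nu_\theta)\le B^2/2m+\kl(\nu\|\nu_\theta)$. Apply Pinsker's inequality to $(\bar P,\nu_\theta)$ and to $(\nu,\nu_\theta)$, and add the probability in Lemma~\ref{lem:accept}(i).
\end{proof}

We now analyze the warm-up. Let $\gamma$ denote both the standard Gaussian measure on $\rr^d$ and its density. When the step size is $\eta$, we track the density $h$ of $\xi=(\that-\theta)/\sqrt\eta$ with respect to $\gamma$. Put $\ent(h)=\int h\log h\,d\gamma$ and
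\[
\cE_u(h)=\int\min\{\gamma(z),\gamma(z+u)\}\Big(\sqrt{h(z+u)}-\sqrt{h(z)}\Big)^2dz,\qquad \cE(h)=\int\cE_{\sqrt\eta\Delta}(h)\,d\kappa .
\]
Note that $\cE_u=\cE_{-u}$.

\begin{lemma}\label{lem:dissipation}
An exchange step with a fresh pair $(V,X)\sim\nu\otimes\mu$ maps a bounded density $h$ to a density $h'$ with $\inf h\le h'\le\sup h$ and $\ent(h')\le\ent(h)-\cE(h)/4$.
\end{lemma}
\begin{proof}
In the coordinates $(\xi,v,x)$, the invariant measure $\pi=\gamma\otimes\nu\otimes\mu$ has density $p=\gamma(\xi)w(v)$. Put $\tilde p=p\circ\iota=\gamma(\xi-\sqrt\eta\Delta)w(x)$ and $a=\tilde p/(p+\tilde p)$. Before the step, the joint density relative to $\pi$ is $H=h(\xi)$. By reversibility, after the step it is $H'=(1-a)H+a\tilde H$, where $\tilde H=H\circ\iota$. Since $h'=\ee_\pi[H'\,|\,\xi]$, the pointwise bounds follow, and $\ent(h')\le\ee_\pi H'\log H'$.

Any $W\ge0$ of mean one satisfies $\ee W\log W\ge-2\log\ee\sqrt W\ge\mathrm{Var}(\sqrt W)$. We apply this, after rescaling, to the two-point law $(1-a,a)$. Using the invariance of $\pi$,
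\begin{align*}
\ent(h)-\ent(h')&\ge\ee_\pi\big[(1-a)H\log H+a\tilde H\log\tilde H-H'\log H'\big]\\
&\ge\ee_\pi\big[a(1-a)(H^{1/2}-\tilde H^{1/2})^2\big].
\end{align*}
Averaging the last integrand with its image under $\iota$ replaces the weight $p\,a(1-a)$ by
\[
\frac{p\tilde p}{2(p+\tilde p)}\ge\frac14\min\{\gamma(\xi),\gamma(\xi-\sqrt\eta\Delta)\}\min\{w(v),w(x)\}.\qedhere
\]
\end{proof}

The next lemma says that a nearly periodic density has nearly zero mean along its period. It replaces Gaussian integration by parts with summation by parts.

\begin{lemma}\label{lem:mean}
Let $Z$ have a bounded density $q$ with respect to $\gamma$, and let $0<|u|\le1$. Then
\[
|\ee\ip uZ|\le7\sqrt{\cE_u(q)\,\big(1+\ee\ip uZ^2\big)}+e^{-1/|u|^2}.
\]
\end{lemma}
\begin{proof}
Let $\alpha=|u|$, let $\gamma_1$ be the standard normal density on $\rr$, and let $g(t)=t\gamma_1(t)$. Define
\[
\Psi(t)=\sum_{j\ge1}g(t+j\alpha)\ \text{ if }t\ge-\alpha/2,\qquad \Psi(t)=-\sum_{j\ge0}g(t-j\alpha)\ \text{ otherwise}.
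\]
Then $g(t)=\Psi(t-\alpha)-\Psi(t)+R(t)$, where $R(t)=\sum_{j\in\mathbb Z}g(t+j\alpha)$ on $[-\alpha/2,\alpha/2)$ and $R=0$ elsewhere. Poisson summation gives
\[
\sum_{j\in\mathbb Z}\gamma_1(t+j\alpha)=\frac1\alpha\sum_{l\in\mathbb Z}e^{-2\pi^2l^2/\alpha^2}e^{2\pi ilt/\alpha}.
\]
Differentiating, and using $\alpha\le1$ and $\gamma_1\ge1/3$ on $[-1/2,1/2]$, we get on the support of $R$
\[
|R(t)|\le\frac{4\pi}{\alpha^2}\sum_{l\ge1}l\,e^{-2\pi^2l^2/\alpha^2}\le e^{-1/\alpha^2}\gamma_1(t).
\]

Next let $s=\max\{|t|,|t+\alpha|\}$. In both cases of the definition, $\Psi(t)=\sum_{j\ge0}g(s+j\alpha)$. Since $g$ is unimodal on $[0,\infty)$,
\[
0\le\alpha\Psi(t)\le\int_s^\infty g+\alpha\max_{[s,\infty)}g\le(2+\alpha s)\gamma_1(s)=(2+\alpha s)\min\{\gamma_1(t),\gamma_1(t+\alpha)\}.
\]

Now take $t=\ip uz/\alpha$. Multiply the identity for $g$ by $\alpha q(z)$ and by the Gaussian density of the coordinates orthogonal to $u$. Integrate, shifting $z$ by $u$ in the first term. This gives
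\[
|\ee\ip uZ|\le\int|q(z+u)-q(z)|\,(2+\alpha s)\min\{\gamma(z),\gamma(z+u)\}\,dz+e^{-1/\alpha^2}.
\]
We have $\alpha s\le1+|\ip uz|$ and also $\alpha s\le1+|\ip u{z+u}|$. Factor $q(z+u)-q(z)$ as a difference of squares and apply Cauchy--Schwarz. The integral is at most $\big(4\cE_u(q)\,\ee(3+|\ip uZ|)^2\big)^{1/2}$. The claim follows from $(3+y)^2\le10(1+y^2)$.
\end{proof}

For $\rho,\tau>0$ with $\rho^2+\tau^2=1$, let $Ph(\xi)=\int h(\rho\xi+\tau z)\,d\gamma(z)$. If $\xi$ has density $h$ and $G\sim\gamma$ is independent of it, then $\rho\xi+\tau G$ has density $Ph$.

\begin{lemma}\label{lem:lsi}
Let $(\mu,\nu)$ be $(r,b,\beta)$-regular and suppose $\alpha^2:=\eta r^2/\tau^2\le1$. If $h$ is a density with $\sup h\le e^A\inf h$, then, with $\Gamma=3+4\eta A/\tau^2$,
\[
\ent(Ph)\le\frac{49\,\Gamma\,\cE(h)+e^{-2/\alpha^2}}{\eta\beta^2}.
\]
\end{lemma}
\begin{proof}
Fix $\xi$. Let $Z$ have density $q_\xi(z)=h(\rho\xi+\tau z)/Ph(\xi)\le e^A$ with respect to $\gamma$, and let $\bar z=\ee Z$. Differentiating the Gaussian kernel gives $\nabla\log Ph(\xi)=(\rho/\tau)\bar z$.

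The matrix $\Sigma=\int\Delta\Delta^\top d\kappa$ satisfies $\Sigma\preceq I$ and $\mathrm{tr}\,\Sigma\le r^2$. By Donsker--Varadhan,
\[
\ee Z^\top\Sigma Z\le4A-2\log\det(I-\Sigma/2)\le4A+2r^2 .
\]
For $u=\sqrt\eta\Delta/\tau$ we therefore have $\int(1+\ee\ip uZ^2)\,d\kappa\le\Gamma$. Apply Lemma~\ref{lem:mean} with this $u$ and integrate against $\kappa$. The lower bound in Definition~\ref{def:regular} and Cauchy--Schwarz give
\[
\frac{\sqrt\eta\,\beta}{\tau}|\bar z|\le7\sqrt{\Gamma D(\xi)}+e^{-1/\alpha^2},\qquad\text{where } D(\xi)=\int\cE_{\sqrt\eta\Delta/\tau}(q_\xi)\,d\kappa .
\]
Hence
\begin{equation}\label{eq:grad}
|\nabla\log Ph(\xi)|^2\le\frac{98\,\Gamma D(\xi)+2e^{-2/\alpha^2}}{\eta\beta^2}.
\end{equation}

It remains to average over $\xi$. Let $p_\xi$ be the Lebesgue density of $\cN(\rho\xi,\tau^2I)$. For any vector $v$, a change of variables gives
\[
Ph(\xi)\,\cE_{v/\tau}(q_\xi)=\int\min\{p_\xi(y),p_\xi(y+v)\}\Big(\sqrt{h(y+v)}-\sqrt{h(y)}\Big)^2dy .
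\]
We have $\int p_\xi(y)\,d\gamma(\xi)=\gamma(y)$, and the integral of a minimum is at most the minimum of the integrals. Thus $\int D\,Ph\,d\gamma\le\cE(h)$. Finally, insert \eqref{eq:grad} into the Gaussian logarithmic Sobolev inequality \citep{gross}, which states that $\ent(Ph)\le\frac12\int|\nabla\log Ph|^2Ph\,d\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
The number of pairs is at most $J(L-1)$, which gives the first claim.

For the analysis we replace the initial law by a nearby one with bounded density. The true initial density is $h_{\rm in}(z)=e^{\ip az-|a|^2/2}$ with $a=-\theta/\sqrt{\eta_0}$, so $|a|^2\le2b^2/\eta$. Let $\delta=2^{-J}$. Under the initial law $\log h_{\rm in}\sim\cN(|a|^2/2,|a|^2)$, so $h_{\rm in}>e^{|a|^2}/\delta$ with probability at most $\delta$. Put
\[
h_0=(1-\delta)\,h_{\rm in}\mathbf 1\{h_{\rm in}\le e^{|a|^2}/\delta\}+\delta',
\]
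where $\delta'\in[\delta,2\delta]$ makes $h_0$ a density. This changes the initial law, and hence the output law, by at most $2\delta$ in total variation.

With $A=2b^2/\eta+3J$ we have $\sup h_0\le e^A\inf h_0$, and so $\ent(h_0)\le A$. Since $\eta J\le1/2$, we also have $\eta A\le3.5b^2$. The bound on $\sup h/\inf h$ persists under exchange steps, under averaging, and under $P$.

Let $h_j$ be the density of $(\that-\theta)/\sqrt{\eta_j}$ at the start of stage $j$. Let $h_{j,s}$ be the density after $s$ steps of that stage. Lemma~\ref{lem:dissipation} gives
\[
\frac1L\sum_{s<L}\cE(h_{j,s})\le\frac{4\ent(h_j)}L .
\]
Adding the noise and rescaling by $\sqrt{\eta_{j+1}}$ applies $P$ with $\tau^2=1-\eta_j/\eta_{j+1}\ge1/2J$. Thus $h_{j+1}=\frac1L\sum_{s<L}Ph_{j,s}$. Since $\eta/2\le\eta_j\le\eta$, Lemma~\ref{lem:lsi} applies with step size $\eta_j$, with $\alpha^2\le1/J$ and $\Gamma\le3+28Jb^2\le31Jb^2$. By convexity of $\ent$ and the choice of $L$,
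\[
\ent(h_{j+1})\le\frac{392\cdot31\,Jb^2}{\eta\beta^2L}\ent(h_j)+\frac{2e^{-2J}}{\eta\beta^2}\le\frac12\ent(h_j)+\frac{2e^{-2J}}{\eta\beta^2}.
\]
Iterating,
\[
\ent(h_J)\le2^{-J}A+\frac{4e^{-2J}}{\eta\beta^2}\le\frac{8b^2}{\eta\beta^2}\,2^{-J}.
\]
Pinsker's inequality bounds the corresponding distance by $2b\,2^{-J/2}/(\beta\sqrt\eta)$. The term $2\delta$ is no larger.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Run the warm-up with $J=\lceil C\log(2krb/\beta\eps)\rceil$ and $\eta=1/(2r^2J^2)$, and then process $k$ rows with step size $\eta$. The warm-up uses at most $2C_0r^2b^2J^4/\beta^2$ pairs. For large $C$, Theorem~\ref{thm:gauss} lets us replace its output by an exact draw from $\cN(\theta,\eta I)$ at a cost of $\eps/4$.

By Lemma~\ref{lem:invariance}, we then have $(V_1,\dots,V_k)\sim\nu^{\otimes k}$, and every row starts with $\that\sim\cN(\theta,\eta I)$. By Lemma~\ref{lem:accept}(ii), the probability that $X_t^*\ne V_t$ for some $t$ is at most $\eps/4+2ke^{-J^2/4}+\eps/4\le3\eps/4$.
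\end{proof}

For Theorem~\ref{thm:arbitrary} we need a short statistic that is nearly sufficient for every $\theta$. Rounding the sum of the features is not enough, because $\theta$ may be arbitrarily large. For $g\in\rr^Q$ and $u\subseteq[Q]$, write $g(u)=\sum_{i\in u}g_i$. Call $g$ \emph{compatible} with $u$ if $g_i\ge-Q$ for $i\in u$ and $g_i\le Q$ for $i\notin u$.

\begin{lemma}\label{lem:sufficient}
Let $Q\ge2$ and let $W\subseteq\rr^Q$ be a subspace of dimension at most $d+1$. There is a map $S$ on subsets of $[Q]$, with at most $Q^{Cd}$ values, such that $|g(u)-g(u')|\le Q^{-2}$ whenever $S(u)=S(u')$ and $g\in W$ is compatible with $u$.
\end{lemma}
\begin{proof}
Fix $u$, and let $s_i=1$ on $u$ and $s_i=-1$ off $u$. The compatible vectors in $W$ form a convex set $G$ that contains $0$. For each $i$, choose $g^{(i)}\in G$ with $s_ig^{(i)}_i>3Q^2$ if one exists, and otherwise put $g^{(i)}=0$. Let $\bar g\in G$ be the average of these $Q$ vectors, and define
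\[
F_+=\{i:\bar g_i>Q\},\qquad F_-=\{i:\bar g_i<-Q\},\qquad R=[Q]\setminus(F_+\cup F_-).
\]
Compatibility gives $F_+\subseteq u$ and $F_-\cap u=\emptyset$. If $g^{(i)}\ne0$, then $s_i\bar g_i>3Q-(Q-1)>Q$, so $i\notin R$. Hence every $g\in G$ satisfies $|g_i|\le3Q^2$ on $R$.

For each $R$, fix an orthonormal basis $(e_l)$ of the restriction of $W$ to $R$. Let $S(u)$ consist of $(F_+,F_-)$ and the integers $\lfloor3Q^5\ip{e_l}{\mathbf 1_{u\cap R}}\rfloor$. The sets $\{i:g_i>Q\}$ with $g\in W$ form a class of VC dimension at most $d+1$. By the Sauer--Shelah lemma there are at most $(Q+1)^{2d+2}$ pairs $(F_+,F_-)$. Each of the at most $d+1$ integers has at most $6Q^{11/2}+2$ values. This gives the count.

If $S(u)=S(u')$, then $u$ and $u'$ agree outside $R$. On $R$, a vector $g\in G$ has norm at most $3Q^{5/2}$, and the basis has at most $Q$ elements. Hence $|g(u)-g(u')|\le3Q^{5/2}\sqrt Q/(3Q^5)=Q^{-2}$.
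\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arbitrary}]
Shuffle the $n+1$ points of each row. This gives an array $Z$ with $Q=m(n+1)$ entries. Let $U=(U_1,\dots,U_m)$ be the positions of the target points. Given $Z$, the $U_t$ are independent, and $U_t=j$ with probability $p_t(j)\propto w(Z_{t,j})$. Equivalently, $\pp(U=u\,|\,Z)\propto e^{g(u)}$, where $g=\log w(Z)$ entrywise and $u$ ranges over choices of one position per row.

The vector $g$ lies in the known space $W$ spanned by the constant vector and the $d$ features. Take $S$ from Lemma~\ref{lem:sufficient}. The choice is measurable in $Z$ if we take the first valid map in a finite list, since validity is a semialgebraic condition on the features. The rule draws $U'$ uniformly among the choices with $S(U')=S(U)$. In row $t$ it selects $Z_{t,U'_t}$ if $U'_t\ne U_t$, and an arbitrary source point otherwise.

Let $U''$ be a fresh draw from the true conditional law of $U$ given $(Z,S(U))$. Then $(Z,U'')$ has the law of $(Z,U)$, so the points $V_t=Z_{t,U''_t}$ are independent draws from $\nu$. Both $\nu(w<e^{-Q})$ and $\mu(w>e^Q)$ are at most $e^{-Q}$. Thus $g$ is compatible with $U$ except with probability $Qe^{-Q}\le1/Q$. In that case the conditional laws of $U'$ and $U''$ are within $2/Q^2$ in total variation. We may therefore couple them so that $\pp(U'\ne U'')\le2/Q\le1/m$.

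It remains to bound $O=\sum_t\mathbf 1\{U''_t=U_t\}$. Condition on $Z$. For every fixed $u$,
\[
\ee\exp\Big(\sum_t\mathbf 1\{U_t=u_t\}-(e-1)\sum_tp_t(u_t)\Big)\le1 .
\]
The mutual information between $U$ and $U''$ is at most the entropy of $S(U)$, and so at most $Cd\log Q$. Donsker--Varadhan, applied against the product of their laws and averaged over $Z$, gives
\[
\ee O\le Cd\log Q+(e-1)\sum_t\ee\,p_t(U''_t).
\]
Finally,
\[
\ee\,p_t(U''_t)=\ee\frac{w(Y_t)}{w(Y_t)+\sum_jw(X_{t,j})}\le\nu(w>M)+\frac M{n+1}.
\]
For the inequality, change the law of $Y_t$ to $\mu$ on $\{w\le M\}$ and use exchangeability. The theorem follows because $\sum_t\pp(X_t^*\ne V_t)\le\ee O+1$.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
All three parts use one construction, with parameters $d\ge4$ and $p,\lambda\in(0,1]$. Let $\cX=\{\pm1\}^d\cup\{*\}$. The source puts mass $p$ uniformly on the cube and the rest on $*$. For $s\in\{\pm1\}^d$, the target $\nu_s$ also gives the cube mass $p$. Conditionally on the cube, its coordinates are independent with means $as_i$, where $a=\lambda/\sqrt d$. Then $\chi^2(\nu_s\|\mu)\le(1+a^2)^d-1\le2$.

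The pair is log-linear in the features that equal $(x/2,1)$ on the cube and $0$ at $*$. When $p=1$ we drop $*$ and the last feature. Then $r=\sqrt d$ and $|\theta|=2\sqrt d\,\mathrm{artanh}(a)\le2.2\lambda$. Since $\ee_{\mu\otimes\mu}\ip v\Delta^4\le3/4$, Example~\ref{ex:subg} shows that this pair is $(\sqrt d,3,c)$-regular.

Let $t=d^{-1/2}$. We use the test function $\psi_s(x)=\sin(t\ip sx)$, with $\psi_s(*)=0$. Note that $t\le\tan t\le1.1t$. The number $(\cos t+ia\sin t)^d$ has modulus at least $1/2$, and its argument $d\arctan(a\tan t)$ lies in $[0.97\lambda,1.1\lambda]$. Hence
\begin{equation}\label{eq:signal}
\ee_{\nu_s}\psi_s\ge p\lambda/3 .
\end{equation}

Draw $s$ uniformly. Given all the samples and the randomness of the rule, the $s_i$ are independent. Their means $\hat s_i$ depend only on the target samples. For $x$ in the cube, the posterior mean of $\psi_s(x)$ is
\begin{equation}\label{eq:posterior}
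\mathrm{Im}\prod_{l=1}^d(\cos t+i\hat s_lx_l\sin t)\le\min\{1,|\ip vx|\},\qquad v_l=\arctan(\hat s_l\tan t),
\end{equation}
because the product has modulus at most one and argument $\ip vx$. Here $|v|\le1.1|\hat s|/\sqrt d$, and $v$ is independent of the source samples $X_1,\dots,X_N$.

Let $K$ be the number of target samples in the cube. Given $K$, the $\hat s_i$ are independent, and the target samples carry at most $Ka^2$ nats about each $s_i$. Pinsker's inequality therefore gives $\ee[\hat s_i^2\,|\,K]\le2Ka^2$.

\emph{Parts (a) and (b).} Take $p=1$ and $d\ge200\,m\log(2N)$. By \eqref{eq:posterior} and the subgaussian maximal inequality,
\[
\ee\psi_s(X^*)\le\ee\max_j|\ip v{X_j}|\le\sqrt{2\log(2N)}\;\ee|v|\le2.2\lambda\sqrt{m\log(2N)/d}\le\lambda/6 .
\]
Comparing with \eqref{eq:signal}, the error is at least $\lambda/12$ for some $s$. For (a), take $\lambda=1$. For (b), take $d=\lceil200\,m\log(2N)\rceil$ and $\lambda=\min\{1,B/(2.2\sqrt d)\}$.

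\emph{Part (c).} Take $\lambda=1$ and $p=\min\{1,d/(5600\,m\ell)\}$. Then $p\ge1/m$ and $d\ge350\,\ell(8mp+4\ell)$. Since $\hat s_i^2\in[0,1]$, we have $\ee[e^{|\hat s|^2}\,|\,K]\le e^{4K}$. By Jensen's inequality,
\[
\ee e^{|\hat s|^2/4}\le\ee e^K\le e^{2mp}.
\]
So $|\hat s|^2\le8mp+4\ell$ except with probability $e^{-\ell}$. On this event $|v|^2\le1/(288\ell)$. By Hoeffding's inequality, all source samples in the cube therefore satisfy $|\ip v{X_j}|\le1/12$, except with total probability $(2N+1)e^{-\ell}\le p/12$.

Suppose the error is at most $\eps$ for every $s$. Then $X^*$ lies in the cube with probability at most $p+\eps$. By \eqref{eq:signal} and \eqref{eq:posterior},
\[
\frac p3-2\eps\le\ee\psi_s(X^*)\le\frac{p+\eps}{12}+\frac p{12},
\]
which gives $\eps\ge2p/25$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nonlinear}]
Let $\mu$ be uniform on $\{\pm1\}^d$ and let $a=\frac12\min\{1,\sqrt{d/m}\}$. For nonempty $S\subseteq[d]$, put $\chi_S(x)=\prod_{i\in S}x_i$ and $w_S=1+a\chi_S$. Under this target, $\chi_S$ has mean $a$. Draw $S$ uniformly and define
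\[
F(x)=\frac1{2^d-1}\sum_{S\ne\emptyset}\chi_S(x)\prod_{t=1}^mw_S(Y_t).
\]
Let $\ee_0$ denote expectation when all samples are drawn from $\mu$. A change of measure and the orthonormality of the $\chi_S$ give
\[
\ee\chi_S(X^*)=\ee_0F(X^*)\le\Big(\sum_{j=1}^N\ee_0F(X_j)^2\Big)^{1/2}=\Big(\frac{N(1+a^2)^m}{2^d-1}\Big)^{1/2}.
\]
Since $(1+a^2)^m\le e^{d/4}\le2^{d/2}$, the right side is at most $(16m)^{-1/2}\le a/2$. Hence the error is at least $a/4$ for some $S$.
\end{proof}

\section{Proofs from Section \ref{sec:shift}}

\begin{proof}[Proof of Corollary \ref{cor:shift}]
The rule reads only covariates and selects from distinct rows. Given the selected covariates, their labels are therefore independent draws from $K$. So the two outputs of $\mathcal A$ arise by applying one Markov kernel to $P_{X_1^*,\dots,X_k^*}$ and to $\nu^{\otimes k}$. The claim follows from Theorem~\ref{thm:main} and data processing.
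\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pivot}]
The assumption on $m$ says exactly that $\eta\le1/(2r^2J^2)$. The warm-up in Theorem~\ref{thm:gauss} then uses at most $m$ pairs, and its error is at most $4\cdot2^{-J/2}\sqrt{m/C_0}\le\delta$.
\end{proof}

\end{document}
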